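# CUTTING-PLANE ALGORITHMS FOR NONSMOOTH NONCONVEX OPTIMIZATION WITH NEAR-OPTIMAL COST PER DESCENT STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the randomized oracle complexity of finding a $(\delta,\varepsilon)$ Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^n$ with initial gap $\Delta$. Put $\ell=L/\varepsilon$ and $N=\Delta/(\delta\varepsilon)$. With exact values and gradients, $\tilde O(N\min\{\ell^2,\sqrt n\,\ell,n^2\})$ calls suffice. With exact values only, $\tilde O(N\min\{n\ell^2,n^2\})$ calls suffice. The terms $\sqrt n\,\ell$ and $n^2$ come from two new cutting-plane algorithms. When $n$, $\ell$ and $N$ exceed absolute constants, we show that each minimum is a lower bound for all randomized algorithms, up to a factor $\log n$. Hence both coefficients of $N$ are optimal up to logarithms, and the complexity is determined for bounded $N$. Our lower bounds do not grow with $N$.

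**Key words.** Nonsmooth nonconvex optimization, Goldstein stationarity, smoothing approximation, cutting planes, derivative-free methods, complexity.

**AMS subject classifications.** 90C26, 90C56, 90C60, 65K05

## 1. Introduction

Complexity bounds for nonsmooth minimization usually involve a power of the Lipschitz constant, which can be very large. We ask how far this dependence can be exchanged for a dependence on the dimension. Consider

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is $L$-Lipschitz and the starting point satisfies $f(x^0)-\inf f\le\Delta$. Let $\partial$ be the Clarke subdifferential and

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{|y-x|\le\delta}\partial f(y).$$

A point $x$ is *$(\delta,\varepsilon)$ stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\varepsilon$ [8, 16]. We write

$$\ell=L/\varepsilon\ge1,\qquad N=\Delta/(\delta\varepsilon)\ge1 .$$

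A *value oracle* returns $f(x)$. A *first order oracle* also returns an element of $\partial f(x)$, equal to $\nabla f(x)$ whenever the gradient exists. Algorithms may be randomized and must succeed with probability at least $2/3$. Answers are exact real numbers, and only oracle calls are counted.

Bian and Chen [2] analyzed a smoothing method for $H(x)+\sum_i\varphi(|x_i|^p)$ with smooth $H$. They obtained $O(\varepsilon^{-2})$ steps for scaled stationarity and, for $p=1$, $O(\varepsilon^{-3})$ steps for Clarke stationarity. Their smoothing has a Lipschitz constant of order $\mu^{p-1}$, and it is the separable structure that keeps this constant from dominating the cost. They compared their bounds with gradient sampling [4] and smoothing direct search [7], which address general objectives. This raises the question of what a large Lipschitz constant costs when no structure is available.

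For (1.1), Goldstein's conceptual method [8] takes $O(N)$ descent steps. Zhang, Lin, Jegelka, Sra and Jadbabaie [16] implemented a step with $\tilde O(\ell^2)$ calls. Davis, Drusvyatskiy, Lee, Padmanabhan and Ye [6] obtained the total $O(N\ell^2\log 2N)$ with the standard first order oracle. They also asked what is possible in low dimension, and proved $\tilde O(Nn\ell)$ in general and $\tilde O(Nn)$ for weakly convex functions. Kornowski [10] showed that $N\ell^2$ is optimal for zero-respecting algorithms when $N\lesssim\ell^2$ and the dimension is of order $N\ell^2$. With values only, Kornowski and Shamir [11] achieved $O(Nn\ell^2)$.

We prove two new upper bounds:

- $O(N\sqrt n\,\ell\,\log 2\ell\,\log 2N)$ first order calls suffice (Theorem 3.1).
- $O(Nn^2\log^{13}(2n\ell)\log 2N)$ values suffice (Theorem 4.5).

Theorem 5.3 gives lower bounds for $n\ge257$, $\ell\ge70$ and $N\ge21$. Together with [6, 11], these results identify, up to logarithms, the smallest $C(n,\ell)$ for which a bound $\tilde O(C(n,\ell)N)$ holds for all $N$.

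| oracle | $\ell\le n^{1/2}$ | $n^{1/2}\le\ell\le n^{3/2}$ | $\ell\ge n^{3/2}$ |
|---|---|---|---|
| first order | $\ell^2$ | $\sqrt n\,\ell$ | $n^2$ |
| values | $n\ell^2$ | $n^2$ | $n^2$ |

Thus the general bound of [6] improves by a factor $\sqrt n$, while its weakly convex bound cannot extend to all Lipschitz functions. For $\ell\ge n^{3/2}$, gradients improve the coefficient by at most logarithms. The lower bounds are proved at a constant value of $N$. We do not prove that the product $C(n,\ell)N$ is necessary for large $N$.

Several ideas come from earlier work. Localizing a descent direction by cutting planes is due to [6]. For convex functions, cuts computed from $\tilde O(n)$ values appear in [12]. Our replacement for convexity is a sampled form of the principle that an almost maximal directional derivative forces differentiability [15]. The lower bound starts from the maximum of linear forms of Nemirovski and Yudin [14] and uses an estimate in the spirit of distributed estimation [1]. We claim no priority for its convex, value-only case. Its main new ingredient is a perturbation that hides gradients.

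Section 2 collects preliminaries. Sections 3 and 4 present the two algorithms, and Section 5 proves the lower bounds.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbb B(x,r)$ is a closed ball, and $C,c$ are positive absolute constants. The letter $Z$, with or without indices, denotes a standard Gaussian vector, and $\|\cdot\|$ is the Gaussian $L^2$ norm.

## 2. Preliminaries

Replacing $f$ by $f(x^0+\delta\,\cdot)/(\delta\varepsilon)$, we assume $x^0=0$, $\delta=\varepsilon=1$, $L=\ell$ and $\Delta=N$. If $x$ is not stationary, separation gives a unit vector $v$ with

$$\langle\xi,v\rangle\le-1\qquad\forall\xi\in\partial_1f(x).\tag{2.1}$$

We use four standard facts.

**(F1)** A real log-concave variable $X$ satisfies $P(X\ge EX)\ge1/e$, and its density is at most $(\operatorname{Var}X)^{-1/2}$ [13, Lemmas 5.4, 5.5].

**(F2)** A convex body with centroid $u$ and covariance $\Sigma$ lies in $u+\Sigma^{1/2}\mathbb B(0,n+1)$ [9, Theorem 4.1].

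**(F3)** Under $\mathcal N(a,I)$ conditioned on a convex set, a unit linear functional $X$ has variance at most $1$ [3]. Applying this to all $a$ bounds its log-Laplace transform and gives $P(X\ge EX+t)\le e^{-t^2/2}$.

**(F4)** The total variation distance between $Z$ and $Z+a$ is at most $|a|$. If $|a|\le1$, Cauchy–Schwarz gives $P(Z+a\in E)\le2P(Z\in E)^{1/2}$.

A *descent routine* at $x$ either fails or returns a point of value at most $f(x)-1/16$. At a nonstationary $x$ it must succeed with probability at least $1/2$.

**Lemma 2.1.** *A descent routine using $T$ calls yields a stationary point with probability at least $2/3$ in $O(TN\log 2N)$ calls.*

*Proof.* Move whenever the routine succeeds, and stop after $\lceil\log_2(48N+3)\rceil$ consecutive failures. At most $16N+1$ points are visited. At each nonstationary one, the probability of stopping is at most $1/(48N+3)$. □

## 3. Gaussian Cutting-Plane Algorithm

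A sampled gradient may give a useful cut only rarely, but rare cuts must be deep. Measuring the localization set by Gaussian mass turns this depth into progress.

### 3.1. Proposed Algorithm

Let $\mu=\mathcal N(0,I/n)$.

> **Routine 1.** Set $K=\mathbb B(0,2)$. Repeat $\lceil20\sqrt n\,\ell(2+\log8\ell)\rceil$ times, failing if $\mu(K)=0$:
>
> 1. Let $u$ be the mean of $\mu$ conditioned on $K$. If $f(x+u/4)\le f(x)-1/16$, return $x+u/4$.
> 2. Draw $t$ uniformly from $[0,1]$ and $z$ uniformly from $\mathbb B(0,1/(32\ell))$. Let $g=\nabla f(x+tu/4+z)$.
> 3. Replace $K$ by $K\cap\{w:\langle g,w\rangle\le-3/4\}$.

### 3.2. Theoretical Results

**Theorem 3.1.** *A stationary point of (1.1) can be found with $O(N\sqrt n\,\ell\log2\ell\,\log2N)$ first order calls.*

*Proof.* Let $x$ be nonstationary. By Rademacher's theorem, $g$ exists almost surely. By (2.1), $K$ always contains $\mathbb B(v,1/(4\ell))$. The density of $\mu$ varies by a factor at most $e^{2n}$ on $\mathbb B(0,2)$. Hence the total decrease of $\log\mu(K)$ is at most $n(2+\log8\ell)$.

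If the test in step 1 fails, then

$$E\langle g,u\rangle=4E[f(x+u/4+z)-f(x+z)]\ge-1/2 .$$

Thus $\tau=\sqrt n(\langle g,u\rangle+3/4)_+/\ell$ satisfies $E\tau\ge\sqrt n/(4\ell)$. When $\tau>0$, the retained halfspace is at distance at least $\tau/\sqrt n$ from $u$. By (F1) and (F3), the retained fraction of mass is at most

$$\min\{1-1/e,\ e^{-\tau^2/2}\}\le e^{-0.4\tau}.$$

Each unsuccessful round therefore decreases $\log\mu(K)$ by at least $\sqrt n/(10\ell)$ in conditional expectation. The expected number of such rounds is at most $10\sqrt n\,\ell(2+\log8\ell)$. Markov's inequality and Lemma 2.1 finish the proof. □

## 4. Smoothing Cutting-Plane Algorithm without Derivatives

In view of (F2), a center of gravity method needs cuts with relative error $O(1/n)$ in the direction of the target. Ordinary Gaussian smoothing needs about $n^2$ samples for this accuracy. We first locate a small region in which the function is affine up to relative error about $n^{-1/2}$. There, $\tilde O(n)$ samples suffice.

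### 4.1. Proposed Algorithm

The basic procedure receives an $L_1$-Lipschitz function $F$, a unit vector $d^0$ and an integer $\Lambda$ such that

$$F(d^0)-F(0)\ge1,\qquad nL_1\le e^\Lambda,\qquad\Lambda\ge\Lambda_0 .\tag{4.1}$$

Here $\Lambda_0$ is a sufficiently large absolute integer. Set

$$\theta=\Lambda^{-3},\quad\rho=e^{-3\Lambda},\quad D=n\Lambda^8,\quad Q=n\Lambda^{10},\quad J=n\Lambda^{11},\quad\nu^2=\Lambda/D .$$

A *segment* $(y,\sigma,d)$ has slope $S(y,\sigma,d)=(F(y+\sigma d)-F(y))/\sigma$. We write $[\,\cdot\,]$ for projection onto $[-4,4]$.

> **Procedure Cut.**
>
> **Search.** Start with the *base* $(y,\sigma,d)=(0,1,d^0)$ and $s=1$. In a *trial*, draw $k\in\{1,\dots,3D\}$ and $t\in[0,1]$ uniformly. Take $\alpha=0$ if $k\le D$; otherwise draw $\alpha$ uniformly from $\{0,2^{-1/2},1\}$. Put
> $$\sigma_k=2^{-k}\sigma,\qquad Y_k=y+\sigma_k\lfloor2^kt\rfloor d+\rho\sigma Z' .$$
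> The trial *wins* if $S(Y_k,\sigma_k,d+\alpha\theta Z)>1.01s$. That segment then becomes the base, and $s$ is multiplied by $1.01$. End the search after $Q$ consecutive trials without a win.
>
> **Smoothing.** Draw $k\in\{D+1,\dots,2D\}$ uniformly, and draw fresh $t,Z'$. Put $\tau=\sigma_k$ and $Y=y+\sigma td+\rho\sigma Z'$. Let $j$ be an integer nearest to $(F(Y-2\tau d)-F(Y))/(s\tau)$, and define
> $$U(x)=\frac{F(x)-F(Y)}{s\tau}-j,\qquad G(z)=\big[U(Y+\tau\theta z/\sqrt2)\big].$$
> Abort as soon as a Gaussian vector drawn in these two stages has norm above $\Lambda\sqrt n$.
>
> **Estimation.** Set $g^0=0$. For $i=0,\dots,\Lambda$, use $J$ fresh samples to compute
> $$\hat g^i=g^i+\frac1J\sum_{l=1}^JR_i(Z_l)Z_l,\qquad R_i(z)=\frac{G(z)-G(-z)}2-\langle g^i,z\rangle,$$
> and let $g^{i+1}$ be the projection of $\hat g^i$ onto $\mathbb B(0,4)$. Return $\hat g=\hat g^\Lambda$ if $|\hat g|\ge\theta/10$ and the last sample mean of $R_\Lambda^2$ is at most $7\nu^2$. Otherwise return nothing.

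During the first $200\Lambda$ wins we have $|d|\le2\sqrt n$, and so $s\le2\sqrt nL_1\le2e^\Lambda$. Hence there are fewer than $200\Lambda$ wins. The procedure uses $O(n\Lambda^{12})$ values.

For the descent routine, let $\Lambda=\Lambda_0+\lceil3\log(n\ell)\rceil$ and $\beta_0=1/(4\ell\sqrt n(n+1))$.

> **Routine 2.** Set $K=\mathbb B(0,2)$. Repeat $40n\Lambda$ times, failing if $K$ has volume zero:
>
> 1. For $V$ uniform on $K$, let $u=EV$ and $B=(EVV^T)^{1/2}$. Let $d^0=B^{-1}u/|B^{-1}u|$, or any unit vector if $u=0$. Put $\beta=|Bd^0|$ and $\bar u=Bd^0/\beta$. Fail if $\beta<\beta_0$.
> 2. If $f(x+\bar u/2)\le f(x)-1/8$, return $x+\bar u/2$.
> 3. Apply Cut to $F(z)=8f\big(x+\frac{Bz}{2\beta}\big)+4\big\langle\bar u,\frac{Bz}{2\beta}\big\rangle$. If it returns $\hat g$, replace $K$ by $K\cap\{w:\langle\hat g,B^{-1}w\rangle\le|\hat g|/40\}$.

Since $B$ has operator norm at most $2$, (4.1) holds in step 3 with $L_1=12\ell/\beta_0$.

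### 4.2. Theoretical Results

Write

$$g=E[G(Z)Z]=E\nabla G(Z),\qquad r=G-EG-\langle g,\cdot\rangle .$$

Then $|g|\le4$. For a given base, let $\pi_k$ be the sum, over the permitted $\alpha$, of the winning probabilities given $(k,\alpha)$. Call the base *quiet* if $\sum_k\pi_k\le10^{-3}$.

At any other base, a trial wins with probability at least $1/(9000D)$. Since $Q=D\Lambda^2$, with probability at least $0.99$ there is no abort and the search ends at a quiet base.

**Lemma 4.1.** *At a quiet base, with probability at least $0.88$ over $(k,Y)$,*

$$\|r\|\le\nu\qquad\text{and}\qquad\langle g,d\rangle\ge\theta/4 .$$

*Proof.* We repeatedly use the following consequence of (F4) and the term $\rho\sigma Z'$. Replacing $Y$ by $Y_k$ with $k\ge D-1$, or shifting it by a vector independent of $Z'$ of expected length $C\sqrt n\,\sigma_D$, changes its joint law with the other variables (apart from $Z'$) by at most $2^{-D/2}$ in total variation. We call this *shifting*.

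*Step 1: most slopes along $d$ remain large.* Let $\psi(a)=\min\{a_+,1.01s\}$. The slope of a segment is the mean of the slopes of its halves, and $\psi$ is convex on $(-\infty,1.01s]$. Hence

$$E\psi(S(Y_k,\sigma_k,d))\ge E\psi(S(Y_{k-1},\sigma_{k-1},d))-2.02s\pi_k .$$

The slope at $k=0$ is at least $s-2L_1\rho|Z'|$. All these expectations are therefore at least $0.99s$, which gives

$$P\big(S(Y_k,\sigma_k,d)\ge s/2\big)\ge0.96,\qquad k\le3D.\tag{4.2}$$

*Step 2: second differences are small at most scales.* Let $d'=d+\theta Z/\sqrt2$. Let $a_1,a_2$ be the slopes of the halves of $(Y,\sigma_{k-1},d')$, and put

$$\Psi(a)=(\min\{a,1.01s\}+4s)_+^2\le26s^2 .$$

The quantity $\frac12\Psi(a_1)+\frac12\Psi(a_2)-\Psi(\frac{a_1+a_2}2)$ equals $(a_1-a_2)^2/4$ if both slopes lie in $I=[-4s,1.01s]$. It is nonnegative if both are at most $1.01s$, and it is always at least $-26s^2$. With $e_k=E\Psi(S(Y,\sigma_k,d'))$, shifting gives

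$$\tfrac14E[(a_1-a_2)^2;\ a_1,a_2\in I]\le e_k-e_{k-1}+Cs^2(\pi_k+2^{-D/2}).$$

Averaging over $D<k\le2D$, we obtain

$$E[(a_1-a_2)^2;\ a_1,a_2\in I]\le Cs^2/D.\tag{4.3}$$

*Step 3: $G$ is almost affine.* Consider the five points

$$p_0=Y-2\tau d,\quad p_1=Y-\tau d+\tau\theta Z_1,\quad p_3=Y+\tau d+\tau\theta Z_2,\quad p_4=Y+2\tau d,$$

and $p_2=(p_1+p_3)/2$. Let $t_i=(F(p_i)-F(p_{i-1}))/\tau$. Up to shifting, each of these four segments has the law of a trial at scale $k$. So the event $W=\{\max_it_i>1.01s\}$ has probability at most $C/D$.

The event $A=\{F(p_4)\ge F(p_0)\}$ depends only on $(k,Y)$ and has probability at least $0.95$ by (4.2). On $A\setminus W$ we have $\sum_it_i\ge0$. Hence every $t_i$ lies in $I$, and $|U(p_i)|\le3.53$ for $i=1,2,3$. By (4.3) and shifting,

$$E\big[(2[U(p_2)]-[U(p_1)]-[U(p_3)])^2;\ A\big]\le C/D.\tag{4.4}$$

Given $(k,Y)$, we have $[U(p_2)]=G((Z_1+Z_2)/\sqrt2)$, while the other two terms depend only on $Z_1$ and only on $Z_2$. Let $G_i$ be the Hermite component of $G$ of degree $i$. The conditional expectation of $G_i((Z_1+Z_2)/\sqrt2)$ given $Z_1$ has squared norm $2^{-i}\|G_i\|^2$. Thus the squared distance from $[U(p_2)]$ to sums of a function of $Z_1$ and a function of $Z_2$ is

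$$\sum_{i\ge2}(1-2^{1-i})\|G_i\|^2\ge\tfrac12\|r\|^2 .$$

So (4.4) gives $E[\|r\|^2;A]\le C/D$. Recall that $\nu^2=\Lambda/D$. By Markov's inequality, with probability at least $0.94$,

$$\|r\|^2\le\nu^2,\qquad P_Z\big(|U(Y+\tau\theta Z/\sqrt2)|>4\big)\le\nu^2.\tag{4.5}$$

*Step 4: the affine part increases along $d$.* Choose $i\le D$ such that $\kappa=2^{-i}\sqrt2/\theta$ lies in $(\frac1{4\sqrt n},\frac1{2\sqrt n}]$. Then $|\kappa d|\le1$. By (4.2) at scale $k+i$ and shifting, with probability at least $0.95$ over $(k,Y,Z)$,

$$U\big(Y+\tau\theta(Z+\kappa d)/\sqrt2\big)-U\big(Y+\tau\theta Z/\sqrt2\big)\ge\frac{\kappa\theta}{2\sqrt2}.$$

Suppose (4.5) holds. Since $\nu^2/(\kappa\theta)^2\le16/\Lambda$, Chebyshev's inequality and (F4) show that, with conditional probability at least $0.99$, neither value is clipped and

$$|r(Z)|,\ |r(Z+\kappa d)|\le\kappa\theta/20 .$$

All these events occur together with probability at least $0.88$, and they imply $\langle g,d\rangle\ge\theta/4$. □

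The search may move $d$ far from $d^0$ in norm. The next lemma shows that $g$ hardly detects this displacement.

**Lemma 4.2.** *With probability at least $0.99$, the procedure aborts or $|\langle g,d-d^0\rangle|\le|g|/100$.*

*Proof.* Draw in advance the variables of $Q$ trials for each possible number of previous wins, together with those of the smoothing stage. A *history* specifies the number of wins, the winning trials and the integer $j$. Without an abort, $|j|\le5e^\Lambda$. So there are at most $e^{C\Lambda^2}$ histories to consider.

Fix a history, and define $d,Y,\tau,s,g$ by the formulas of the procedure, whether or not those trials actually win. Condition on all variables $k,t,\alpha$. Then $g$ is a fixed function $g(Y)$. The vector $d-d^0$ is centered Gaussian with covariance at most $200\Lambda^{-5}I$.

If all selected trials have $\alpha=0$, then $d=d^0$. Otherwise consider the first selected trial with $\alpha\ne0$. Let $\sigma_*$ be the scale of its base, $Y_*$ its starting point and $Z'_*$ its perturbation. Since $Y_*$ is independent of $d$,

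$$P\big(|\langle g(Y_*),d-d^0\rangle|>|g(Y_*)|/100\big)\le2e^{-c\Lambda^5}.$$

This trial has $k>D$, and later scales decrease geometrically. Hence $|Y-Y_*|\le\rho\sigma_*$ when no selected Gaussian vector is too long. Moreover, $Z'_*$ is independent of $(d,Y-Y_*)$.

Apply (F4) to $Z'_*$, conditionally on all other variables, and then apply Jensen's inequality. The probability that $|Y-Y_*|\le\rho\sigma_*$ and the claimed inequality fails at $Y$ is at most $Ce^{-c\Lambda^5/2}$. A union bound over histories completes the proof. □

**Lemma 4.3.** *Fix $G$, $g^i$ and a unit vector $w$. With probability at least $1-e^{-4\Lambda}$,*

$$|\langle\hat g^i-g,w\rangle|\le\frac{\Lambda^2\|R_i\|}{\sqrt J}+\nu^2,\qquad\Big|\frac1J\sum_lR_i(Z_l)^2-\|R_i\|^2\Big|\le\frac{\|R_i\|^2}2+\nu^2 .$$

*Proof.* We have $E[R_i(Z)Z]=g-g^i$. Set a summand to zero unless $|\langle Z_l,w\rangle|\le\Lambda$ and $|\langle Z_l,g^i\rangle|\le4\Lambda$. This alters the samples with probability at most $4Je^{-\Lambda^2/2}$ and alters the means by at most $e^{-\Lambda^2/5}$.

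In both sums, the truncated summands are bounded by $C\Lambda^2$ and have variance at most $C\Lambda^2\|R_i\|^2$. Bernstein's inequality at confidence $1-e^{-5\Lambda}$ bounds each deviation by

$$C\big(\Lambda^{3/2}\|R_i\|/\sqrt J+\Lambda^3/J\big).$$

Since $\nu^2=\Lambda^4/J$, both claims follow. □

**Proposition 4.4.** *Assume (4.1).*

*(i) Let $w$ be a fixed unit vector with $\langle\nabla F,w\rangle\le0$ almost everywhere within distance $e^{-\Lambda}$ of the segment from $0$ to $d^0$. The probability that Cut returns $\hat g$ with $\langle\hat g,w\rangle>|\hat g|/(n\Lambda)$ is at most $e^{-4\Lambda}$.*

*(ii) With probability at least $1/2$, Cut returns $\hat g$ with $\langle\hat g,d^0\rangle\ge-|\hat g|/40$.*

*Proof.* (i) Without an abort, the distance from $Y$ to the segment is at most $2\rho\Lambda\sqrt n+2^{2-D}\sqrt n\le e^{-2\Lambda}$. Almost everywhere, $\nabla G(z)$ is a multiple of $\nabla F(Y+\tau\theta z/\sqrt2)$ with coefficient in $[0,1]$. Since $\tau\le2^{-D}$,

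$$\langle g,w\rangle\le L_1P(|Z|>2^{D-1}e^{-\Lambda})\le\nu^2 .$$

Apply Lemma 4.3 to the last batch. On its event, passing the test implies $\|R_\Lambda\|\le4\nu$. Therefore

$$\langle\hat g,w\rangle\le6\nu^2=\frac6{n\Lambda^7}\le\frac{|\hat g|}{n\Lambda}.$$

(ii) With probability at least $0.8$, there is no abort and the inequalities of Lemmas 4.1 and 4.2 hold. They give

$$\|r\|\le\nu,\qquad|g|\ge\theta/5,\qquad\langle g,d^0\rangle\ge-|g|/100 .$$

Also $\|R_i\|\le\nu+|g^i-g|$. Apply Lemma 4.3 to every coordinate vector and every batch. With conditional probability at least $0.99$,

$$|g^{i+1}-g|\le|\hat g^i-g|\le\Lambda^{-7/2}(2\nu+|g^i-g|)\qquad\text{for all }i.$$

It follows that $|g^\Lambda-g|\le\nu$ and $|\hat g-g|\le\nu\le|g|/100$. Thus $\|R_\Lambda\|\le2\nu$, both tests are passed, and the claim follows. □

**Theorem 4.5.** *A stationary point of (1.1) can be found with $O(Nn^2\log^{13}(2n\ell)\log2N)$ exact function values.*

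*Proof.* Routine 2 uses $O(n^2\Lambda^{13})$ values. By Lemma 2.1, it suffices to show that it is a descent routine.

Let $x$ be nonstationary. Call the $2n$ points $v\pm e_i/(4\ell)$ *targets*, where the $e_i$ are the coordinate vectors. While $K$ contains all targets, it contains a ball of radius $1/(4\ell\sqrt n)$. Then (F2) gives $\beta\ge\beta_0$, and $|B^{-1}w|\le n+2$ for all $w\in K$.

For a target $w$, (2.1) gives

$$\langle\nabla f,w\rangle+\tfrac12\langle\bar u,w\rangle\le-\tfrac34+\tfrac58<0$$

almost everywhere on $\mathbb B(x,1)$. Since $e^{-\Lambda}/\beta\le1/2$, Proposition 4.4(i) applies to the direction of $B^{-1}w$. As $(n+2)/(n\Lambda)\le1/40$, the probability of ever losing a target is at most $80n^2\Lambda e^{-4\Lambda}\le1/4$.

Suppose the event in Proposition 4.4(ii) occurs. The log-concave variable $X=\langle\hat g,B^{-1}V\rangle/|\hat g|$ has $EX^2=1$, and $EX\ge-1/40$ because $|B^{-1}u|\le1$. If $EX\ge1/40$, (F1) gives $P(X>1/40)\ge1/e$. Otherwise the standard deviation exceeds $0.99$, and (F1) gives $P(X>1/40)\ge1/e-0.051$. In both cases at least a quarter of the volume is removed.

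While the targets survive, this can occur at most $n\log(8\ell\sqrt n)/\log(4/3)\le4n\Lambda$ times. So the expected number of unsuccessful rounds that begin with all targets present is at most $2(4n\Lambda+1)\le10n\Lambda$. By Markov's inequality, all $40n\Lambda$ rounds are of this kind with probability at most $1/4$. Hence the routine succeeds with probability at least $1/2$. □

## 5. Lower Complexity Bounds

We begin with an estimation problem. Let $a_1,\dots,a_m$ be independent standard Gaussian vectors in $\mathbb R^k$. The *$q$-oracle* answers a query $w$ with the exact value $\max_i\langle a_i,w\rangle$ and the smallest maximizing index $i(w)$. If an independent coin with success probability $q$ comes up, it also reveals $a_{i(w)}$.

**Lemma 5.1.** *If a randomized algorithm outputs a unit vector $\hat w$ after $T$ calls to the $q$-oracle, then*

$$E\Big\langle\sum_ia_i,\hat w\Big\rangle^2\le m+4T\log m+2T+2kqT .$$

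*Proof.* Condition on the algorithm's seed and on all coins. Let $D_0$ be $T$ plus $k$ times the number of successful coins. Write $a=(a_1,\dots,a_m)$.

Fix $I=(i_1,\dots,i_T)\in\{1,\dots,m\}^T$, and run the algorithm pretending that $i_t$ is the maximizing index at call $t$. This run makes at most $D_0$ adaptive linear measurements, each of a single $a_i$. Let $\mathcal F_I$ be the information they generate, and let $P_I$ be the projection onto their span.

By successive orthogonalization, $|P_Ia|^2$ is dominated by a $\chi^2$ variable with $D_0$ degrees of freedom. Given $\mathcal F_I$, the unmeasured parts of the $a_i$ are independent standard Gaussians on their subspaces.

Let $E_I$ be the event that $I$ is the true index sequence, and put $\pi_I=P(E_I\mid\mathcal F_I)$. Given $\mathcal F_I$, the event $E_I$ imposes linear inequalities separately on each $a_i$. Hence the $a_i$ are independent given the true transcript. By (F3), each has conditional covariance at most the identity. Let $\hat a=(\hat a_1,\dots,\hat a_m)$ be their conditional means.

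By Jensen's inequality, a standard Gaussian conditioned on an event of probability $\pi$ has a mean of squared norm at most $2\log(1/\pi)$. So on $E_I$ we have $|\hat a|^2\le|P_Ia|^2+2\log(1/\pi_I)$. Therefore

$$Ee^{|\hat a|^2/4}\le\sum_IE\big[\pi_I^{1/2}e^{|P_Ia|^2/4}\big]\le m^T2^{D_0/2},$$

and $E|\hat a|^2\le4T\log m+2D_0$.

For $i\ne j$, conditional independence gives $E\langle\hat a_i,\hat a_j\rangle=E\langle a_i,a_j\rangle=0$. Thus $E|\sum_i\hat a_i|^2=E|\hat a|^2$. The conditional variance of $\langle\sum_ia_i,\hat w\rangle$ is at most $m$. Adding these bounds and averaging over the coins proves the lemma. □

Now let $k=n-1$, write $x=(s,w)\in\mathbb R\times\mathbb R^k$, and set

$$b_i=2\sqrt{m/k}\,a_i,\qquad h(w)=\max_i\langle b_i,w\rangle,\qquad F_0(x)=h(w)+|w|/4 .$$

We perturb $F_0$ so that a gradient shows $b_{i(w)}$ only with probability about $q$.

For $0<q\le1$, let $\zeta$ be continuous and $1$-periodic, with mean $1$, with $0\le\zeta\le2/q$, and vanishing on $[q,1]$. Put $\chi(t)=\int_0^t(\zeta-1)$, so that $|\chi|\le1$. Let $M,M'$ be independent copies of the Gaussian field

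$$\sum_{j\ge1}c_j\big(\alpha_j\cos\langle\omega_j,x\rangle+\alpha_j'\sin\langle\omega_j,x\rangle\big).$$

Here the $\alpha_j,\alpha_j'$ are independent standard normals and $\{\omega_j\}$ is dense in $\mathbb R^n$. Choose $c_j>0$ with $\sum_jc_j(1+|\omega_j|)$ so small that the field is $C^1$ and

$$\sup_x(|M|+|\nabla M|)\le1/20\tag{5.1}$$

with probability at least $0.99$.

The values and gradients of this field at distinct points $x_1,\dots,x_T$ have a nonsingular covariance. Indeed, a linear relation among them gives an exponential polynomial $\sum_t(u_t+\mathrm i\langle v_t,\omega\rangle)e^{\mathrm i\langle\omega,x_t\rangle}$ that vanishes on a dense set, so all its coefficients are zero.

For $\lambda,\Omega>0$, define

$$\phi(x)=\frac{h(w)+s}\lambda+\Omega M'(x),\qquad F_1(x)=F_0(x)+M(x)+\lambda\chi(\phi(x)).$$

The function $F_1-|w|/4$ is a $C^1$ function of $(h(w),x)$, nondecreasing in $h(w)$. Hence $F_1$ is Clarke regular, and its subgradients are

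$$\zeta(\phi)(1,b)-(1,0)+(0,z/4)+\nabla M+\lambda\Omega(\zeta(\phi)-1)\nabla M',\tag{5.2}$$

where $b\in\partial h(w)$ and $z\in\partial|\cdot|(w)$. Our oracle selects $b=b_{i(w)}$ and $z=w/|w|$, with $z=0$ at $w=0$.

**Lemma 5.2.** *Fix an algorithm making $T$ first order calls to $F_1$. There is an algorithm making $T$ calls to the $q$-oracle with the following property. For some $\Omega$ and all sufficiently small $\lambda$, the two joint laws of $a$ and the output differ by at most $0.05$ in total variation.*

*Proof.* By storing its answers, the algorithm may be assumed never to repeat a query. We compare three runs.

- Run 1 uses the true answers.
- Run 2 omits $\lambda\chi(\phi)$ from the value and omits the last term of (5.2).
- Run 3 also replaces the phases $\phi(x_t)$ by independent uniform variables on $[0,1]$.

Run 3 does not depend on $\lambda$ or $\Omega$. It can be simulated with the $q$-oracle, since $M$ is independent of $a$ and $b_{i(w)}$ is needed only when the phase lies in $[0,q]$.

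To compare Runs 2 and 3, condition on $a$, $M$ and the seed. Given its earlier sampled values, $M'(x_t)$ is Gaussian with a standard deviation $\sigma_t>0$ depending only on $x_1,\dots,x_t$. Whatever its mean, the phase modulo $1$ is then within total variation $1/(\Omega\sigma_t)$ of uniform. Coupling the runs call by call bounds their distance by

$$E_3\sum_t\min\{1,1/(\Omega\sigma_t)\},$$

where $E_3$ refers to Run 3. By dominated convergence, we can fix $\Omega$ so that this is at most $0.01$, for every $\lambda$.

To compare Runs 1 and 2, condition on $a$, $M'$ and the seed, and suppose that $M'$ satisfies (5.1). In either run, an answer is $(M,\nabla M)(x_t)$ plus a deterministic function of $x_t$. These two functions differ uniformly by at most $\eta=\lambda(1+\Omega/q)$.

Given identical earlier answers, the next answers are Gaussian with the same nonsingular covariance. Their means differ by a linear function of the perturbations at $x_1,\dots,x_t$. So their total variation distance is at most $C_t\eta$, where $C_t<\infty$ depends only on $x_1,\dots,x_t$.

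Allowing for the failure of (5.1), and replacing the query law of Run 2 by that of Run 3, the distance between Runs 1 and 2 is at most

$$0.02+E_3\min\Big\{1,\ \eta\sum_tC_t\Big\}.$$

The last term tends to zero with $\lambda$. □

**Theorem 5.3.** *Let $n\ge257$, $\ell\ge70$ and $N\ge21$. Suppose a randomized algorithm finds a stationary point of every instance of (1.1) with probability at least $2/3$, using at most $T$ calls.*

*(i) For the value oracle, $T\ge c\min\{n\ell^2,n^2\}/\log n$, even if $f$ is known to be convex.*

*(ii) For first order oracles, $T\ge c\min\{\ell^2,\ \sqrt n\,\ell,\ n^2/\log n\}$.*

*Proof.* Take $m=\lfloor\min\{k/16,(\ell/48)^2\}\rfloor\ge2$.

- For (i), let $F=F_0$ and $q=0$.
- For (ii), let $F=F_1$ and $q=48\sqrt m/\ell\le1$.

In both cases put $f=4\max\{F,-5\}$. An oracle for $f$ is computed from that for $F$, using the subgradient $0$ where $F\le-5$. In case (ii), choose $\Omega$ and $\lambda$ by Lemma 5.2, with $\lambda(1+\Omega/q)\le1/20$.

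The singular values of a Gaussian $m\times k$ matrix lie within $\sqrt m+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13]. So with probability at least $0.97$, the matrix with rows $a_i$ has singular values in $[\sqrt k/2,2\sqrt k]$, and both fields satisfy (5.1). Assume this event. Then

$$|b_i|\le4\sqrt m,\qquad|\bar b|\le4\quad\text{for }\bar b=\frac1m\sum_ib_i,$$

and there is a vector $v$ with $|v|\le1$ and $\langle b_i,v\rangle=-1$ for all $i$.

We have $|F-F_0|\le0.1$, so $f(0)-\inf f\le21$. The Lipschitz constant of $f$ is at most $17\sqrt m\le\ell$ in case (i). By (5.2), it is at most $48\sqrt m/q=\ell$ in case (ii). Thus $f$ is an admissible instance.

Every subgradient of $F_0$ has inner product at most $-3/4$ with $(1,v)$. For $F_1$, (5.2) bounds this inner product by $-1+\frac14+\frac{\sqrt2}{10}<-0.6$. Since $4\cdot0.6/\sqrt2>1$, a stationary point $(s,w)$ of $f$ lies within distance $1$ of a point $(s',w')$ at which $F\le-5$. At that point,

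$$\langle\bar b,w'\rangle+|w'|/4\le F_0(s',w')\le-4.9 .$$

The left side is $4.25$-Lipschitz in $w'$, so $\langle\bar b,w\rangle+|w|/4<0$. Hence $w\ne0$, and $\hat w=w/|w|$ satisfies

$$\Big\langle\sum_ia_i,\hat w\Big\rangle^2\ge\frac{mk}{64}.\tag{5.3}$$

Directly in case (i), and by Lemma 5.2 in case (ii), some algorithm with $T$ calls to the $q$-oracle achieves (5.3) with probability at least $\frac23\cdot0.97-0.05>\frac12$. Lemma 5.1 and $k\ge256$ now give

$$T\ge\frac{mk}{256\,(4\log m+2+2kq)} .$$

Since $m\ge c\min\{n,\ell^2\}$, setting $q=0$ proves (i). In case (ii), the bound is at least $c\min\{mk/\log m,\ \sqrt m\,\ell\}$, which proves the claim. □

## REFERENCES

[1] L. P. Barnes, Y. Han and A. Özgür, *Lower bounds for learning distributions under communication constraints via Fisher information*, J. Mach. Learn. Res., 21 (2020).

[2] W. Bian and X. Chen, *Smoothing SQP algorithm for non-Lipschitz optimization with complexity analysis*, preprint, 2012.

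[3] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal., 22 (1976), pp. 366–389.

[4] J. V. Burke, A. S. Lewis and M. L. Overton, *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM J. Optim., 15 (2005), pp. 751–779.

[5] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[6] D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan and G. Ye, *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, NeurIPS, 2022; arXiv:2112.06969.

[7] R. Garmanjani and L. N. Vicente, *Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization*, IMA J. Numer. Anal., 33 (2013), pp. 1008–1028.

[8] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program., 13 (1977), pp. 14–22.

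[9] R. Kannan, L. Lovász and M. Simonovits, *Isoperimetric problems for convex bodies and a localization lemma*, Discrete Comput. Geom., 13 (1995), pp. 541–559.

[10] G. Kornowski, *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.

[11] G. Kornowski and O. Shamir, *An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization*, J. Mach. Learn. Res., 25 (2024).

[12] Y. T. Lee, A. Sidford and S. Vempala, *Efficient convex optimization with membership oracles*, COLT, 2018.

[13] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] D. Preiss, *Differentiability of Lipschitz functions on Banach spaces*, J. Funct. Anal., 91 (1990), pp. 312–345.

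[16] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, *Complexity of finding stationary points of nonconvex nonsmooth functions*, ICML, 2020.
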